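# ON THE EXTENDED IMAGE OF QUADRATIC AND LOCALLY LIPSCHITZ INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Yen and Sach proved that the extended image $f(\mathbb R^n)+K$ of a $K$-invex function is convex whenever it is closed. We show that if $f$ is quadratic and invex with respect to a polyhedral cone $K$, then this set is always closed and convex, and every nonempty level set of $f$ is acyclic. In particular, every quadratic submersion $\mathbb R^n\to\mathbb R^m$ is onto and has acyclic fibres. Feasible invex quadratic programs, with any number of quadratic constraints, have exact semidefinite relaxations.

For an arbitrary closed convex cone, the extended image of an invex quadratic function has convex closure. This conclusion extends to non-invex quadratic functions under a sharp dimension bound on their saddle multipliers. It also holds for locally Lipschitz functions none of whose scalarisations has a generalised critical value above its infimum. It fails for invex polynomials of degree three.

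## 1. INTRODUCTION

Throughout, $X$ and $Y$ stand for $\mathbb R^n$ and $\mathbb R^m$, and a closed convex cone $K\subset Y$ is fixed. Following Hanson [12] and Craven [10], one calls a differentiable function $f:X\to Y$ invex with respect to $K$ if

$$f(x)-f(u)\in f'(u)X+K\qquad\text{for all }x,u\in X.\tag{1}$$

This condition makes Kuhn–Tucker points optimal, but it does not produce any. Solvability and duality are governed instead by the *extended image* and the *level sets*,

$$C=f(X)+K,\qquad L(y)=\{x\in X: f(x)\in y-K\}.\tag{2}$$

Yen and Sach [25] compared several versions of (1) for locally Lipschitz functions. For the version called invex 0, they proved that $C$ is convex if it is closed. Their Example 8, the submersion $(x_1,-x_1^2+e^{x_2})$, shows that otherwise even $\overline C$ can be nonconvex. Closedness of $C$ is itself an existence statement, and without coercivity it is hard to verify. This leaves the problem of finding when invexity alone gives convexity.

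Convexity of images has been studied most closely for quadratic functions, where it underlies the S-lemma and the exactness of semidefinite relaxations. The theorems of Dines [11] and Polyak [19] concern two or three components. Those of Beck [5] and of Wang and Kılınç-Karzan [23] allow more components when the Hessians have sufficiently many repeated blocks. For convex quadratic inequalities, attainment and closedness results are due to Terlaky [21] and to Luo and Zhang [15].

Invexity is a different kind of assumption. It holds for every submersion, however many components there are and however indefinite their Hessians. A quadratic submersion with $n=m$ is injective by the midpoint argument associated with Wang's theorem on the Jacobian problem [24], and hence onto by [6]. That route is unavailable when $n>m$. On the topological side, Thoma, Shen and He [22] recently proved connectedness of the sublevel sets of real-valued invex functions which increase at infinity.

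Our main result, Theorem 4, needs no growth condition. It says that if $f$ is quadratic and invex and $K$ is polyhedral, then $C$ is closed and convex and all nonempty sets $L(y)$ are acyclic. To our knowledge this is new even for submersions with $n>m$ and $K=\{0\}$.

Section 2 recovers the level sets of a continuous function from those of its scalarisations. It follows that a locally Lipschitz invex function can have nonconvex $\overline C$ only if a single, fixed scalarisation has a critical value at infinity. Section 3 treats quadratic functions. Section 4 gives the applications, together with examples showing that the restrictions on the degree and on the cone cannot be dropped.

## 2. LEVEL SETS OF A FUNCTION AND OF ITS SCALARISATIONS

Put $K^+=\{w\in Y:\langle w,k\rangle\ge0\text{ for all }k\in K\}$, and let $d$ be the dimension of the orthogonal complement $K^\perp$. The functions $f_w=\langle w,f(\cdot)\rangle$ with $w\in K^+$ are the *scalarisations* of $f$. We write $\operatorname{ri}$ and $\operatorname{co}$ for relative interior and convex hull, and set

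$$L^\circ(y)=\{x\in X:f(x)\in y-\operatorname{ri}K\}.$$

For a locally Lipschitz $\varphi:X\to\mathbb R$, Clarke's generalised gradient and directional derivative [9] are denoted by $\partial\varphi$ and $\varphi^o$. A point $u$ is *stationary* if $0\in\partial\varphi(u)$.

**DEFINITION 1:** A locally Lipschitz function $f$ is *scalarly invex* if, for each $w\in K^+$, every stationary point of $f_w$ is a global minimum point of $f_w$.

**REMARK 1.** By formulas (8) and (10) of [25], a locally Lipschitz function which is invex 0 at every point is scalarly invex. By [25, Theorem 1], the same is true of $K$-invex and restricted $K$-invex functions in Reiland's sense.

For $f$ of class $C^1$, the dual cone of $f'(u)X+K$ is $\{w\in K^+:f_w'(u)=0\}$. So scalar invexity is condition (1) with the right-hand side replaced by its closure. If $K$ is polyhedral, that set is already closed and the two notions agree.

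**DEFINITION 2:** A space is *acyclic* if it has the integral singular homology of a point. In particular, it is nonempty and path connected. A set $C\subset Y$ is *nearly convex* if $\operatorname{ri}\operatorname{co}C\subset C$. Such a set has convex closure.

We use sheaf cohomology with compact supports, denoted by $H_c^*$, with integer coefficients unless a sheaf is indicated. All spaces are locally closed subsets of Euclidean spaces. The following facts are standard [7, 14].

**(T1)** If $A$ is closed in $T$, there is an exact sequence
$$\cdots\to H_c^q(T\setminus A)\to H_c^q(T)\to H_c^q(A)\to H_c^{q+1}(T\setminus A)\to\cdots.$$

**(T2)** For a continuous map $\pi:T\to B$, not necessarily proper, there is a spectral sequence $H_c^p(B;\mathcal H^q)\Rightarrow H_c^{p+q}(T)$. The stalk of $\mathcal H^q$ at $b$ is $H_c^q(\pi^{-1}(b))$. The term $H_c^p(B;\mathcal H^q)$ vanishes if $\mathcal H^q$ is supported in a closed set of covering dimension less than $p$. In particular, $H_c^*(T)=0$ if $H_c^*$ vanishes for every fibre.

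**(T3)** For a closed set $A\subset\mathbb R^n$ one has $H_c^q(A)\cong H_{n-q}(\mathbb R^n,\mathbb R^n\setminus A)$. For an orientable $k$-manifold $M$ one has $H_c^q(M)\cong H_{k-q}(M)$.

**(T4)** $H_c^{q}(\mathbb R^d\times T)\cong H_c^{q-d}(T)$, and $H_c^*([0,\infty))=0$.

The next lemma is a form of the computation of the Fourier–Sato transform of a convex cone [14, Section 3.7]. The idea of studying a quadratic system through an incidence set of points and multipliers is due to Agrachev [1]; see also [2].

**LEMMA 1.** *Let $f:X\to Y$ be continuous, let $y\in Y$, and put*
$$D=\{(w,x)\in K^+\times X: f_w(x)\ge\langle w,y\rangle\}.\tag{3}$$
*Then $H_c^q(D)\cong H_c^{q-d}(L^\circ(y))$ for all $q$.*

**PROOF:** First let $P$ be a closed convex cone which is not a subspace. Choose $e\in P$ with $-e\notin P$. Each line parallel to $e$ meets $P$ in a closed half-line or not at all. Projecting along $e$ and using (T2) and (T4), we get $H_c^*(P)=0$.

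Now project $D$ to $X$. With $z=f(x)-y$, the fibre over $x$ is the cone $(K+\mathbb R_+z)^+$. It is a subspace exactly when $K+\mathbb R_+z$ is a subspace, that is, when
$$0\in\operatorname{ri}(K+\mathbb R_+z)=\operatorname{ri}K+\{tz:t>0\}.$$
This means that $x\in L^\circ(y)$, and the fibre is then $K^\perp$.

The sets $L(y)$ and $L(y)\setminus L^\circ(y)$ are closed. By (T2), the parts of $D$ over $X\setminus L(y)$ and over $L(y)\setminus L^\circ(y)$ have vanishing $H_c^*$. Two applications of (T1) give $H_c^*(D)\cong H_c^*(K^\perp\times L^\circ(y))$. Now apply (T4). ☐

**THEOREM 1.** *Let $f:X\to Y$ be continuous and let $y\in Y$. Suppose that $\{x:f_w(x)<\langle w,y\rangle\}$ is acyclic for every nonzero $w\in K^+$. Then $H_c^q(L^\circ(y))$ is $\mathbb Z$ for $q=n-d$ and zero otherwise. In particular, $y\in f(X)+\operatorname{ri}K$.*

**PROOF:** Project $D$ to $K^+$. By (T3), the fibre over each nonzero $w$ has vanishing $H_c^*$. The fibre over $0$ is $X$. Hence (T2) and (T1) give $H_c^*(D)\cong H_c^*(X)$, and Lemma 1 completes the proof. ☐

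**DEFINITION 3:** A real number $c$ is a *generalised critical value* of a locally Lipschitz function $\varphi$ if there are $x_k\in X$ and $\nu_k\in\partial\varphi(x_k)$ with
$$\varphi(x_k)\to c,\qquad(1+\|x_k\|)\|\nu_k\|\to0.$$

We need a variant of the usual deformation lemma [8].

**LEMMA 2.** *If a locally Lipschitz function $\varphi:X\to\mathbb R$ has no generalised critical value in $[r,\infty)$, then $\{\varphi<r\}$ is acyclic.*

**PROOF:** Fix $b>r$ and put $A=\{r\le\varphi\le b\}$. There is $\delta>0$ such that $(1+\|x\|)\|\nu\|\ge2\delta$ for all $x\in A$ and $\nu\in\partial\varphi(x)$. By separation and the upper semicontinuity of $\varphi^o$, each point of $A$ has a neighbourhood on which some fixed unit vector $e$ satisfies $(1+\|x\|)\varphi^o(x;e)\le-\delta$.

Since $\varphi^o(x;\cdot)$ is sublinear, a partition of unity gives a locally Lipschitz vector field $V$ on $X$ with
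$$\|V(x)\|\le1+\|x\|,\qquad\varphi^o(x;V(x))\le0\ \text{ on }X,\qquad\varphi^o(x;V(x))\le-\delta\ \text{ on }A.$$
Its flow is complete and preserves $\{\varphi<r\}$. At any time greater than $(b-r)/\delta$, it maps $\{\varphi\le b\}$ into $\{\varphi<r\}$.

Taking $b$ large shows that $\{\varphi<r\}$ is nonempty. Any reduced cycle in this set bounds a chain in $X$, and the chain lies in $\{\varphi\le b\}$ for some $b$. The corresponding flow shows that the cycle bounds in $\{\varphi<r\}$. ☐

**THEOREM 2.** *Let $f:X\to Y$ be locally Lipschitz.*

*(a) If $y\notin f(X)+\operatorname{ri}K$, then for some nonzero $w\in K^+$ the function $f_w$ has a generalised critical value $c\ge\langle w,y\rangle$.*

*(b) If no $f_w$, $w\in K^+$, has a generalised critical value greater than $\inf f_w$, then $C$ is nearly convex.*

**PROOF:** Part (a) follows from Lemma 2 and Theorem 1.

For (b), subtract $f(0)$ from $f$ and replace $Y$ by the span of $C$. This span contains $K$, and the new dual cone is its intersection with $K^+$. We may therefore assume that $\operatorname{co}C$ has interior points. Each such point $y$ satisfies
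$$\langle w,y\rangle>\inf f_w\qquad\text{for all }w\in K^+\setminus\{0\}.\tag{4}$$
By (a), $y\in C$. ☐

The hypothesis in (b) consists of scalar invexity and a condition at infinity on each $f_w$ separately. In Example 8 of [25] it fails for $-x_1^2+e^{x_2}$, which has the generalised critical value $0$.

**REMARK 2.** The multiplier in (a) does not vary along the sequence. Conditions such as Rabier's [20] are uniform in $w$, and can fail even for quadratic submersions. For example, take
$$f(z,t)=(t_1+zt_2,\ t_2+zt_3,\ t_3).$$
No nonzero scalarisation has a generalised critical value. But if $w$ is the unit vector along $(1,-z,z^2)$, the gradient of $f_w$ at the point $(z,0)\in f^{-1}(0)$ has norm of order $z^{-2}$ as $z\to\infty$.

**REMARK 3.** For $n=m$ and $K=\{0\}$, Theorem 1 recovers Balreira's theorem [4]: a local diffeomorphism of $\mathbb R^n$ is bijective if the preimage of every hyperplane is acyclic. (The preimages of open half-spaces are then acyclic by Mayer–Vietoris.) In that setting, Palais–Smale conditions on the individual scalarisations were used by Nollet and Xavier [18]. For cones with interior, the existence part of Theorem 1 is close to topological minimax theorems such as McClendon's [16].

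## 3. CONVEXITY OF THE EXTENDED IMAGE OF QUADRATIC FUNCTIONS

A function is called *quadratic* if its components are polynomials of degree at most two. The *index* of a real quadratic function is the number of negative eigenvalues of its Hessian.

**LEMMA 3.** *Let $\varphi:X\to\mathbb R$ be quadratic, of index $j$, and let $r\in\mathbb R$.*

*(a) If $\varphi$ has no stationary point, then $\inf\varphi=-\infty$ and $\{\varphi<r\}$ is homeomorphic to $X$.*

*(b) Otherwise $\varphi$ has the same value $c$ at all its stationary points. For $r>c$, the set $\{\varphi<r\}$ is contractible. For $r\le c$, it is empty if $j=0$ and homotopy equivalent to $S^{j-1}$ if $j\ge1$.*

**PROOF:** Write $\varphi(x)=\langle Ax,x\rangle+2\langle a,x\rangle+\varphi(0)$ with $A$ symmetric. In case (a), $a\notin AX$, so some $v\in\ker A$ has $2\langle a,v\rangle=1$. Then $\varphi(x+tv)=\varphi(x)+t$, and the assertions follow.

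In case (b) there are affine coordinates $(\xi,\zeta,z)$, with $\zeta\in\mathbb R^j$, in which $\varphi=c+\|\xi\|^2-\|\zeta\|^2$. Shrinking $\xi$ and $z$ to zero retracts $\{\varphi<r\}$ by deformation onto $\{\zeta:\|\zeta\|^2>c-r\}$. ☐

For $j\ge1$, define the set of *saddle multipliers of index $j$* by
$$\Sigma_j=\{w\in K^+: f_w\text{ has index }j\text{ and has a stationary point}\}.$$
A quadratic function is scalarly invex exactly when all these sets are empty. For near convexity it suffices that they be small.

**THEOREM 3.** *Let $f$ be quadratic and let $K$ be any closed convex cone. If*
$$\dim\overline{\Sigma_j}\le j\qquad\text{for all }j\ge1,\tag{5}$$
*where $\dim$ is covering dimension, then $C$ is nearly convex. In particular, this holds if $f$ is scalarly invex.*

**PROOF:** Reduce to the span of $C$ as in Theorem 2; this can only shrink the sets $\Sigma_j$. It is then enough to show that a point $y$ satisfying (4) lies in $C$.

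Let $D$ be given by (3), and project $T=D\setminus(\{0\}\times X)$ to $K^+\setminus\{0\}$. The complement in $X$ of the fibre over $w$ is $\{f_w<\langle w,y\rangle\}$, which is nonempty by (4). By Lemma 3 and (T3), the stalk $\mathcal H^q_w$ can be nonzero only if $q=n-j$ and $w\in\Sigma_j$ for some $j\ge1$.

By (5), the terms $H_c^p(K^+\setminus\{0\};\mathcal H^{n-j})$ vanish for $p>j$. Hence $H_c^{n+1}(T)=0$. By (T1), $H_c^n(D)$ maps onto $H_c^n(X)=\mathbb Z$. Lemma 1 now shows that $L^\circ(y)$ is nonempty. ☐

Condition (5) is automatic for $j\ge m$. So Theorem 3 includes the known fact that a homogeneous quadratic map is onto if $f_w$ has index at least $m$ for every $w\ne0$ [3, Chapter 20].

To reach the boundary of $C$, we must show that invexity is inherited by faces. Say that a real quadratic function on an affine space has *property* $(*)$ if each of its stationary points is a global minimum point at which the value is nonpositive.

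**LEMMA 4.** *Let $p$ and $h$ be real quadratic functions on $X$. Suppose that $p\ge0$ and that $X'=\{p=0\}$ is nonempty. If $p+sh$ has property $(*)$ for all $s>0$, then so does the restriction of $h$ to the affine space $X'$.*

**PROOF:** Let $u$ be a stationary point of $h|_{X'}$. Choose affine coordinates $(z,\xi)$ centred at $u$ in which $p=\|\xi\|^2$. Then
$$h=h(u)+2\langle a,\xi\rangle+\langle Az,z\rangle+2\langle z,B\xi\rangle+\langle G\xi,\xi\rangle,$$
with $A$ and $G$ symmetric. Consider the linear system
$$Az+B\xi=0,\qquad(I+sG)\xi+sB^Tz=-sb.\tag{6}$$
For $b=a$, it describes the stationary points of $p+sh$. For $b=0$, it describes the kernel of the Hessian.

Let $A^\dagger$ be the Moore–Penrose inverse of $A$. The first equation gives
$$\langle z,B\xi\rangle=-\langle Az,z\rangle=-\langle A^\dagger B\xi,B\xi\rangle.$$
Taking the scalar product of the second equation with $\xi$, we obtain
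$$\|\xi\|^2+s\langle(G-B^TA^\dagger B)\xi,\xi\rangle=-s\langle b,\xi\rangle.$$
Thus, for all sufficiently small $s>0$, every solution of (6) satisfies
$$\|\xi\|\le2s\|b\|.\tag{7}$$

In particular, all vectors in the kernel of the Hessian have $\xi=0$, and so are orthogonal to $(0,a)$. Since the system is symmetric, it has a solution $(z_s,\xi_s)$ for $b=a$.

By $(*)$, this solution minimises $p+sh$. Hence $p+sh$ is convex, $A$ is positive semidefinite, and $u$ minimises $h$ on $X'$. The value of $p+sh$ at $(z_s,\xi_s)$ is $sh(u)+s\langle a,\xi_s\rangle$, and it is nonpositive. By (7), $h(u)\le2s\|a\|^2$. Letting $s\to0$ gives $h(u)\le0$. ☐

**THEOREM 4.** *Let $f:X\to Y$ be quadratic and let $K$ be polyhedral. If $f$ is invex, then*
$$f(X)+K=\{y\in Y:\langle w,y\rangle\ge\inf f_w\ \text{ for all }w\in K^+\}.\tag{8}$$
*In particular, $C$ is closed and convex. Moreover, $L(y)$ is acyclic for every $y\in C$.*

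*Conversely, if $K$ has interior points, $C$ is convex, and $L(y)$ is acyclic for every $y\in C$, then $f$ is invex.*

**PROOF:** The inclusion $\subset$ in (8) is clear. If $y$ belongs to the right-hand side, then all scalarisations of $f-y$ have property $(*)$. So the direct part follows from this claim.

*Claim. If $K$ is polyhedral, $f$ is quadratic, and $f_w$ has property $(*)$ for all $w\in K^+$, then $L=f^{-1}(-K)$ is acyclic.*

We argue by induction on $m$, for all $n$ at once. If $m=0$, then $L=X$. In general, Lemma 3 and $(*)$ give $\inf f_w\le0$ for all $w\in K^+$, so there are two cases.

*Case 1: $\inf f_w=0$ for some nonzero $w\in K^+$.*

By Lemma 3 the infimum is attained, so $X'=\{f_w=0\}$ is a nonempty affine space. The function $f$ maps it into the hyperplane $Y'=w^\perp$. Put $K'=K\cap Y'$. Every $x\in L$ has $f_w(x)\le0$, and therefore
$$L=\{x\in X':f(x)\in-K'\}.$$

Since $K$ is polyhedral, the dual cone of $K'$ in $Y$ is $K^++\mathbb Rw$. As $f_w$ vanishes on $X'$, each scalarisation of $f|_{X'}$ with respect to $K'$ is the restriction of some $f_v$ with $v\in K^+$. Lemma 4, applied to $p=f_w$ and $h=f_v$, shows that this restriction has property $(*)$. The induction hypothesis for $f|_{X'}:X'\to Y'$ now proves that $L$ is acyclic.

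*Case 2: $\inf f_w<0$ for all nonzero $w\in K^+$.*

By Lemma 3 and $(*)$, each of the corresponding sets $\{f_w<0\}$ is contractible. So Theorem 1 applies to $L^\circ=L^\circ(0)$.

If $w\in K^\perp$ is nonzero, then $f_w$ has no stationary point. Otherwise $(*)$, applied to $w$ and to $-w$, would give $f_w\equiv0$. Thus the composite of $f$ with the orthogonal projection onto $K^\perp$ is a submersion. Its zero set $M=f^{-1}(\operatorname{span}K)$ is an orientable submanifold of dimension $n-d$, closed in $X$, and $L^\circ$ is open in $M$. By Theorem 1 and (T3), $L^\circ$ is acyclic.

It remains to compare $L$ with $L^\circ$. Fix $x_0\in L^\circ$. By $(*)$ and Remark 1, $f$ satisfies (1). Hence for each $u\in M$ there is $\eta$ with $f(u)+f'(u)\eta\in f(x_0)-K$. Consequently
$$f(u)+f'(u)\eta\in-\operatorname{ri}K,\tag{9}$$
and $\eta$ is tangent to $M$. Condition (9) is open in the tangent bundle of $M$ and convex in $\eta$. A partition of unity therefore gives a smooth tangent field $\eta(u)$ satisfying it.

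Put $\rho=(1+\|\eta\|^2)^{-1}$. The bounded field $\rho\eta$ has a complete flow $\Phi_t$ on $M$. Along a trajectory, $z(t)=f(\Phi_t(u))$ satisfies $z'+\rho z\in-\operatorname{ri}K$. Integration gives
$$\exp\Big(\int_0^t\rho(\Phi_\tau(u))\,d\tau\Big)\,z(t)\in z(0)-\operatorname{ri}K\qquad(t>0).$$
Thus $\Phi_t(L)\subset L^\circ$ for all $t>0$. So $\Phi_1$ is a homotopy inverse to the inclusion $L^\circ\subset L$, and the claim is proved.

*The converse.* Take $e\in\operatorname{int}K$ and $y\in f(X)+\operatorname{int}K$. The set $L^\circ(y)$ is nonempty, and each of its compact subsets lies in $L(y-\varepsilon e)\subset L^\circ(y)$ for some $\varepsilon>0$. So $L^\circ(y)$ is acyclic.

Fix a nonzero $w\in K^+$ and a number $r$ such that $V=\{f_w<r\}$ is nonempty. Consider the open sets
$$U=\{y\in C+\operatorname{int}K:\langle w,y\rangle<r\},\qquad E=\{(x,y)\in X\times U: x\in L^\circ(y)\}.$$
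The set $U$ is nonempty and convex. The fibres of $E$ over $U$ are acyclic. Also $E\subset V\times Y$, and its fibres over $V$ are nonempty and convex.

Apply (T3) and (T2) to the complements of $E$ in $X\times U$ and in $V\times Y$. Then (T1) gives
$$H_c^*(X\times U)\cong H_c^*(E)\cong H_c^*(V\times Y).$$
By Poincaré duality, $V$ is acyclic. Since $r>\inf f_w$ was arbitrary, Lemma 3(b) shows that every stationary point of $f_w$ is a minimum point. By Remark 1, $f$ is invex. ☐

## 4. APPLICATIONS AND EXAMPLES

**COROLLARY 1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be quadratic, with $f'(x)$ surjective for every $x$. Then $f$ is onto and all its fibres are acyclic. If $n-m\le2$, there is a diffeomorphism $\Phi$ of $\mathbb R^n$ such that $f\circ\Phi$ is a linear projection.*

**PROOF:** Apply Theorem 4 with $K=\{0\}$. By Lemma 3, $\inf f_w=-\infty$ for $w\ne0$, so the right-hand side of (8) is $Y$.

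An acyclic manifold of dimension $k\le2$ is diffeomorphic to $\mathbb R^k$. A surjective submersion with all fibres diffeomorphic to $\mathbb R^k$ is a locally trivial smooth bundle [17], and such a bundle over $\mathbb R^m$ is trivial. ☐

Next consider the problem (P):
$$\text{Minimise }f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1\le i\le k),\qquad f_i(x)=0\ \ (k<i\le l),$$
where $f_i(x)=\langle A_ix,x\rangle+2\langle a_i,x\rangle+c_i$.

Put $\mathcal L(x,\lambda)=f_0(x)+\sum_{i\ge1}\lambda_if_i(x)$, with $\lambda_1,\dots,\lambda_k\ge0$. The Lagrangian dual maximises $\inf_x\mathcal L(x,\lambda)$. The Wolfe dual maximises $\mathcal L(u,\lambda)$ subject to $\nabla_u\mathcal L(u,\lambda)=0$. The semidefinite relaxation replaces each $\langle A_ix,x\rangle$ by $\operatorname{tr}(A_iZ)$, where $Z-xx^T$ is positive semidefinite.

**COROLLARY 2.** *Suppose that (P) is feasible and that $f=(f_0,\dots,f_l)$ is invex with respect to $\mathbb R_+^{k+1}\times\{0\}$. Then (P), its two duals and its semidefinite relaxation have the same optimal value $\mu\in[-\infty,\infty)$. If $\mu$ is finite, the solution set of (P) is nonempty and acyclic. No constraint qualification is needed.*

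**PROOF:** We have $\mu=\inf\{r:(r,0)\in C\}$. If $\mu$ is finite, Theorem 4 shows that $(\mu,0)\in C$ and that the solution set $L(\mu,0)$ is acyclic.

By invexity and Lemma 3, the two duals have the same value, and this is at most $\mu$. Let $r<\mu$. By (8), there is $(w_0,w)\in K^+$ with
$$\inf_x\Big(w_0f_0(x)+\sum_{i\ge1}w_if_i(x)\Big)>w_0r.$$
Feasibility forces $w_0>0$, so the dual value exceeds $r$. Hence it equals $\mu$.

Finally, write $Z-xx^T=n^{-1}\sum_{j=1}^nv_jv_j^T$. The vector of relaxed values at $(x,Z)$ is the mean of the $2n$ vectors $f(x\pm v_j)$, so it belongs to the convex set $C$. Thus the relaxation has value at least $\mu$. Taking $Z=xx^T$ gives the reverse inequality. ☐

Our first example shows that these results apply when every nonzero scalarisation is indefinite.

**EXAMPLE 1.** Let $S_1,\dots,S_4$ be real $3\times3$ matrices whose quadratic forms have no common nonzero root. One may take the forms $w_1w_2$, $w_2w_3$, $w_3w_1$ and $w_1^2+w_2^2-2w_3^2$. Define $f:(\mathbb R^3)^4\to\mathbb R^3$ by
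$$f(x)=x_1\times x_2+x_3\times x_4+\sum_{i=1}^4S_ix_i.$$
Replacing $x_i$ by $x_i+tw$ adds $t\langle S_iw,w\rangle$ to $f_w$. So $f$ is a submersion, and by Corollary 1 all its fibres are acyclic $9$-manifolds.

The remaining examples show that the hypotheses of Section 3 are needed.

**EXAMPLE 2.** [*The theorems fail in degree three.*] Put $h=1+x+x^2z$ and $p=x^2+h^2$. The range of $p$ is $(0,\infty)$. Moreover, $p$ has no stationary point: $p_z=2hx^2$ vanishes only if $x=0$, where $p_x=2$, or if $h=0$, where $p_x=2x\ne0$.

On $\mathbb R^5$, with coordinates $(x,z,u,a,b)$, define
$$f_2=u+h,\qquad f_3=a+ux,\qquad f_4=b+xz,$$
$$f_1=p-f_2^2+2f_3f_4=x^2-u^2-2u-2ux+2ab+2axz+2bux.$$
This is a cubic map to $\mathbb R^4$, obtained by the degree-reduction device familiar from work on the Jacobian problem. Since $(x,z,f_2,f_3,f_4)$ are global coordinates, $f$ is a submersion. It is therefore invex for every cone, and
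$$f(X)=\{y:y_1+y_2^2-2y_3y_4>0\}.$$
The convex hull of this set is $\mathbb R^4$, but the set is not dense. Hence $\overline C$ is nonconvex for $K=\{0\}$.

The same happens for inequality systems. Choose a simplicial cone $K$ around $(0,0,1,1)$ so narrow that $k_2^2-2k_3k_4\le-\|k\|^2/2$ on $K$. Take $k^0\in K$ with $\|k^0+k\|\ge2$ for all $k\in K$. Then $-k^0-K$ misses $f(X)$, and hence misses $C$. So $\overline C$ is again nonconvex. A linear change of coordinates in $Y$ turns $K$ into $\mathbb R^4_+$.

**EXAMPLE 3.** [*Polyhedrality cannot be dropped from Theorem 4.*] We adapt the idea of [25, Example 5]. Let
$$K=\{(\alpha,\beta,\gamma)\in\mathbb R\times\mathbb R^2\times\mathbb R:\ \alpha,\gamma\ge0,\ \|\beta\|^2\le\alpha\gamma\},$$
$$f(t,x,z)=\big(t,\ (x,x^2)+z,\ \|z\|^2\big),\qquad t,x\in\mathbb R,\ z\in\mathbb R^2.$$
The cone $f'(u)X+K$ always contains $\{\gamma>0\}$. It equals $Y$ at points with $z\ne0$, and $\{\gamma\ge0\}$ at points with $z=0$. So (1) holds. However,
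$$C\cap\{\gamma=0\}=\mathbb R\times\{(x,x^2):x\in\mathbb R\}\times\{0\}.$$
Thus $C$ is not convex, although it is nearly convex by Theorem 3.

**EXAMPLE 4.** [*The bound (5) is sharp for each $j$.*] Let $f(x)=(x,-\|x\|^2)$ on $\mathbb R^j$, and let $K=\{0\}\times\mathbb R_+$. Then $\Sigma_j$ is an open half-space of $\mathbb R^{j+1}$, and the other sets $\Sigma_i$ are empty. The set $C=\{(x,r):r\ge-\|x\|^2\}$ is closed and nonconvex.

Our method gives no information about the fundamental groups of the level sets beyond their abelianisations. It leaves the following question open.

*Question.* Are the level sets in Theorem 4 always contractible? Does the last assertion of Corollary 1 hold when $n-m\ge3$?
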